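# Spatial Expectile Predictions for Elliptical Random Fields without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a conditional expectile of an elliptical random field observed at $N$ sites. The known extremal predictor is asymptotically correct under restrictive tail assumptions. We construct a predictor that only requires a finite mean. It solves an explicit equation with $n+1$ terms, and its relative error is $O(\sqrt n\,e^{-\pi\sqrt{2n/3}})$, uniformly in the level, the law of the field, and the number and values of the observations. The exponent is optimal among schemes with prescribed evaluation points. We also give a one-term marginal predictor valid in every max-domain of attraction, and determine exactly when the earlier predictor works in these domains.

**Keywords:** *Elliptical distribution; Extremal expectile; Spatial prediction; Exponential sums.*

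**AMS Classification:** 60G60; 60G70; 62M30; 41A25

## 1. Introduction

Kriging predicts the mean of a random field at one site from its values at other sites. When large values are the main concern, the mean may be replaced by an expectile (Newey and Powell, 1987) of level $\alpha$ close to $1$. For consistent elliptical fields, Maume-Deschamps et al. (2018) showed that affine expectile regression can fail badly at such levels. They proposed instead a power of a marginal expectile at a shifted level, which we call the *power predictor*. Their Theorem 5.3 states that it is asymptotically equivalent to the conditional expectile, under two assumptions which they check for four families. No error bound is given.

Later work has concentrated on heavy tails. Usseglio-Carleve (2018) treats quantiles and $L_p$-quantiles, including expectiles, under a second-order condition which forces an asymptotically exact power tail. Girard et al. (2021) consider regression models with heavy-tailed noise. For the Laplace field, the coefficients of the quantile version of the power predictor do not exist (Maume-Deschamps et al., 2017). The algorithms of Daouia et al. (2024) use analytic expressions of the distribution and mean residual life functions, which are often unavailable after conditioning.

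We remove the tail assumptions and replace the limit by an inequality. For every consistent elliptical field with a finite mean and every $\alpha\ne1/2$, our predictor $\hat e_{\alpha,n}$ of the conditional expectile $e_\alpha$ satisfies

$$1\le\frac{\hat e_{\alpha,n}-\mu_{2|1}}{e_\alpha-\mu_{2|1}}\le1+32\,\theta_ne^{-\theta_n},\qquad \theta_n=\pi\sqrt{2n/3},\tag{1.1}$$

where $\mu_{2|1}$ is the Kriging mean. To our knowledge, no bound uniform over laws and levels was available. We also prove a lower bound with the same exponent.

Several ingredients are borrowed. The exact integral equation for $e_\alpha$ is classical. Averaging exponential approximations of a Gaussian tail over a random scale is standard in communication theory (Chiani et al., 2003; Tanash and Riihonen, 2020). Exponential sums for completely monotone functions are studied by Braess and Hackbusch (2005) and Koyama (2023). Our nodes follow the tapering principle of Trefethen et al. (2021), and our lower bound adapts the Blaschke product method of Newman (1964) and Andersson (1980).

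Sections 2 and 3 set up the model and the exact expectiles. Section 4 contains the main theorem and its optimality. Section 5 deals with max-domains of attraction and Section 6 with examples. The longer proofs are in the Appendix.

## 2. Elliptical distributions

Let $X_1\in\mathbb R^N$, $N\ge1$, collect the observations, and let $X_2$ be the value to predict. By Kano (1994), a consistent elliptical vector is a Gaussian scale mixture:

$$(X_1,X_2)=\mu+SG,\qquad G\sim\mathcal N(0,\Sigma),$$

with $S>0$ independent of $G$. We assume that $\Sigma$ is invertible and that $\mathbb E S<\infty$. The second condition is necessary for marginal expectiles to exist. With the usual block notation, put

$$\mu_{2|1}=\mu_2+\Sigma_{21}\Sigma_{11}^{-1}(x_1-\mu_1),\qquad \sigma_{2|1}^2=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},$$

and $q=(x_1-\mu_1)^T\Sigma_{11}^{-1}(x_1-\mu_1)$. We take $q>0$, which holds almost surely. Define

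$$m_d(t)=\mathbb E\big[S^{-d}e^{-t/(2S^2)}\big],\qquad m=m_N(q).$$

For $d\ge1$, $(2\pi)^{-d/2}m_d$ is the normalized density generator in dimension $d$.

**Lemma 2.1** (Conditional distribution, classical). *Given $X_1=x_1$, $X_2$ is distributed as $\mu_{2|1}+\sigma_{2|1}SZ$, where $Z$ is standard normal, independent of $S$, and $S$ has law*

$$\mathbb P_*(ds)=m^{-1}s^{-N}e^{-q/(2s^2)}\,\mathbb P(ds).$$

*Proof.* Apply Gaussian conditioning given $S$, and Bayes' formula to $S$. □

## 3. Theoretical Expectiles

### 3.1. General expression

Let $\varphi$ be the standard normal density. Let $f$ and $\bar F$ be the density and survival function of $Y=SZ$ under $\mathbb P$. For $x>0$, set

$$H(x)=\mathbb E[Y1_{\{Y>x\}}]=\mathbb E[S\varphi(x/S)],\qquad T(x)=\frac{\mathbb E(Y-x)_+}{x}=\frac{H(x)}x-\bar F(x).$$

A star denotes the same object under $\mathbb P_*$. In particular,

$$H_*(x)=\frac{m_{N-1}(q+x^2)}{\sqrt{2\pi}\,m}.\tag{3.1}$$

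In the notation of Maume-Deschamps et al. (2018), $T=\Psi_R-1$ and $T_*=\Psi_{R^*}-1$. Both are decreasing bijections of $(0,\infty)$, with inverses denoted by $\xi$ and $\xi_*$. For $\alpha>1/2$, the equation $\alpha\mathbb E_*(Y-x)_+=(1-\alpha)\mathbb E_*(x-Y)_+$ gives

$$e_\alpha=\mu_{2|1}+\sigma_{2|1}\,\xi_*(p),\qquad p=\frac{1-\alpha}{2\alpha-1}.$$

Levels below $1/2$ are obtained by reflection about $\mu_{2|1}$, for expectiles and predictors alike. We therefore only consider $\alpha>1/2$.

Introduce

$$\rho(\lambda)=\int_0^\infty\frac{e^{-\lambda t}}{2(1+t)^{3/2}}\,dt,\qquad \psi(v)=\frac{\varphi(v)}{v}\rho(v^2/2).$$

A change of variable shows that $\lambda\rho(\lambda)$ is increasing. Since $e^{-3t/2}\le(1+t)^{-3/2}\le1$,

$$\frac1{2\lambda+3}\le\rho(\lambda)\le\frac1{2\lambda}.\tag{3.2}$$

**Lemma 3.1.** *For $x,x',p>0$ and $c\ge1$,*

$$T_*(x)=\int_x^\infty\frac{H_*(y)}{y^2}\,dy=\mathbb E_*\psi(x/S),\tag{3.3}$$

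$$T_*(x')\ge T_*(x)+H_*(x)\Big(\frac1{x'}-\frac1x\Big),\tag{3.4}$$

$$\xi_*(p)/c\le\xi_*(cp)\le\xi_*(p).\tag{3.5}$$

*The same statements hold without stars.*

*Proof.* Differentiation gives $T_*'(y)=-H_*(y)/y^2$. Substituting $y=x\sqrt{1+t}$ then gives (3.3). Inequality (3.4) follows because $H_*$ decreases. Finally, $xT_*(x)$ decreases, so $T_*(\xi_*(p)/c)\ge cp$, which gives (3.5). □

### 3.2. Equivalence and calibration

We identify a predictor $\mu_{2|1}+\sigma_{2|1}\zeta(p)$ with the function $\zeta$.

**Definition 3.1.** *The predictor $\zeta$ is* equivalent *if $\zeta(p)\sim\xi_*(p)$ as $p\to0$. It is* calibrated *if $T_*(\zeta(p))\sim p$.*

Calibration means that the true expectile level $\hat\alpha$ of the prediction satisfies $1-\hat\alpha\sim1-\alpha$. By (3.5), it implies equivalence.

The power predictor is $\zeta(p)=\xi(p/\ell)^{1/\gamma}$, with $\gamma,\ell>0$. Assumption 1 of Maume-Deschamps et al. (2018) reads $T_*(x)\sim\ell\,T(x^\gamma)$, and so says exactly that this predictor is calibrated. Their Assumption 2 holds as soon as $\xi_*(cp)/\xi_*(p)\to1$ for $p\to0$ and $c\to1$. By (3.5), it is always satisfied.

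## 4. Distribution-free Prediction

### 4.1. The predictor

We first define nodes and weights which depend only on an integer $n\ge1$. Let

$$w(u)=\frac{e^u}{2(1+e^u)^{3/2}},\qquad\text{so that}\qquad\rho(\lambda)=\int_{\mathbb R}e^{-\lambda e^u}w(u)\,du.$$

Let $L$ be the unique solution of $\int_{\mathbb R}(L+\log w)_+\,du=\pi^2n$, and put $\omega=L+\log w$. This function is strictly concave, so $I=\{\omega\ge0\}$ is an interval $[u_-,u_+]$. Set

$$\tau(u)=\pi^{-2}\int_{u_-}^u\omega(v)\,dv,\qquad \varepsilon_n=32\,\theta_ne^{-\theta_n}.$$

For $1\le j\le n$, let $u_j\in I$ solve $\tau(u_j)=j-\frac12$, and put

$$t_j=e^{u_j},\qquad a_j=w(u_j)/\tau'(u_j)>0.$$

Finally, let $t_0=0$ and $a_0=\varepsilon_n/2$.

**Lemma 4.1.** *For every $\lambda\ge0$,*

$$0\le\sum_{j=0}^na_je^{-\lambda t_j}-\rho(\lambda)\le\varepsilon_n.$$

The proof is in the Appendix.

**Definition 4.1** (Distribution-free Predictor). *Let $\zeta_n(p)$ be the solution $x>0$ of*

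$$T_n(x):=\frac1x\sum_{j=0}^na_jH_*\big(x\sqrt{1+t_j}\big)=p,\tag{4.1}$$

*with $H_*$ given by (3.1). Set $\hat e_{\alpha,n}=\mu_{2|1}+\sigma_{2|1}\zeta_n(p)$.*

The function $T_n$ decreases continuously from $\infty$ to $0$. The solution is thus unique and can be found by bisection.

**Theorem 4.2** (Uniform accuracy). *For every law of $S$ with finite mean, all $N,n\ge1$ and all $q,p>0$,*

$$1\le\frac{\zeta_n(p)}{\xi_*(p)}\le1+\varepsilon_n,\tag{4.2}$$

$$1-\varepsilon_n\big(5+2\log_+(1/p)\big)\le\frac{T_*(\zeta_n(p))}{p}\le1.\tag{4.3}$$

*In particular, $\zeta_{n(p)}$ is equivalent whenever $n(p)\to\infty$, and it is calibrated for $n(p)=\lceil(\log\log(1/p))^2\rceil$. Both limits are uniform in the law of $S$, in $N$ and in $q$.*

*Proof.* Take $\lambda=x^2/(2S^2)$ in Lemma 4.1, multiply by $S\varphi(x/S)/x$ and integrate under $\mathbb P_*$. With (3.3) and (3.4), this gives

$$T_*(x)\le T_n(x)\le T_*(x)+\varepsilon_n\frac{H_*(x)}x\le T_*\Big(\frac x{1+\varepsilon_n}\Big).\tag{4.4}$$

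Taking $x=\zeta_n(p)$ yields (4.2) and the upper bound in (4.3).

Now let $x=\xi_*(p)$ and $v_0=(1+2\log_+(1/p))^{1/2}$. For $v\le v_0$, (3.2) gives $\varphi(v)/v\le(v_0^2+3)\psi(v)$. For $v>v_0$, we have $\varphi(v)/v\le p$. Taking $v=x/S$ and integrating gives $H_*(x)/x\le(v_0^2+4)p$. By (4.2) and (3.4),

$$T_*(\zeta_n(p))\ge T_*((1+\varepsilon_n)x)\ge p-\varepsilon_n(v_0^2+4)p.\qquad\square$$

For instance, $\varepsilon_{20}<4\cdot10^{-3}$, $\varepsilon_{50}<8\cdot10^{-6}$ and $\varepsilon_{100}<6\cdot10^{-9}$.

Apart from two constants, the power predictor only uses the one-dimensional marginal law. Our guarantee can also be obtained from the marginal function $H$ and the single constant $m$.

**Corollary 4.3** (Marginal version). *Let $h=8\varepsilon_n/N$, and replace $H_*$ in (4.1) by the Grünwald–Letnikov difference*

$$H^h(y)=\frac1m\Big(\frac2{hy^2}\Big)^{N/2}\sum_{l\ge0}(-1)^l\binom{N/2}{l}H\Big(\sqrt{q+(1+lh)y^2}\Big).$$

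*The sum is finite for even $N$ and absolutely convergent for odd $N$. The new equation has a unique solution, which lies between $\xi_*(p)/(1+\varepsilon_n)$ and $(1+\varepsilon_n)\xi_*(p)$.*

*Proof.* The binomial coefficients are absolutely summable. With $v=hy^2/(2S^2)$, the binomial series gives

$$H^h(y)=\mathbb E_*\Big[\Big(\frac{1-e^{-v}}v\Big)^{N/2}S\varphi(y/S)\Big].$$

This is continuous and decreasing in $y$. From $e^{-v/2}\le(1-e^{-v})/v\le1$ we get $H_*((1+\varepsilon_n)y)\le H^h(y)\le H_*(y)$. By (4.4), the left side of the new equation lies between $T_*((1+\varepsilon_n)x)$ and $T_*(x/(1+\varepsilon_n))$. □

### 4.2. Optimality

We now allow nonlinear equations, and give them access to the conditional density as well. Fix $N$ and $q$.

**Definition 4.2.** *An $n$-point scheme attaches to each $x>0$ points $y_1,\dots,y_n\ge0$, chosen independently of the law of $S$. It returns a number $\hat T(x)$, which is an arbitrary function of $x$, $m$ and the values $H_*(y_j),f_*(y_j)$. It has accuracy $\varepsilon$ if there is $p_0>0$ such that*

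$$T_*((1+\varepsilon)x)\le\hat T(x)\le T_*(x/(1+\varepsilon))\tag{4.5}$$

*for every law of $S$ and every $x$ with $T_*(x)\le p_0$.*

Condition (4.5) says that $x$, viewed as a solution of $\hat T(x)=p$, is within a factor $1+\varepsilon$ of $\xi_*(p)$. It is only required at extreme levels.

**Theorem 4.4** (Lower bound). *If an $n$-point scheme has accuracy $\varepsilon$, then $\varepsilon\ge e^{-\theta_n}/(28\,\theta_n)$.*

The proof is in the Appendix. By (4.4), $T_n$ is an $(n+1)$-point scheme of accuracy $\varepsilon_n$. The best accuracy attainable with $n$ points is therefore

$$\exp\big(-\pi\sqrt{2n/3}+O(\log n)\big).$$

## 5. Extremal Expectiles

When $Y$ belongs to a max-domain of attraction, one marginal term is enough for calibration. As $Y$ is unbounded, there are two cases. In the Fréchet case, $\bar F$ is regularly varying with index $-a$, written $\bar F\in RV_{-a}$, and $a\ge1$ because the mean is finite. The other case is the Gumbel domain. Put

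$$k(y)=-\frac{yT'(y)}{T(y)}=1+\frac{\bar F(y)}{T(y)},\qquad D(s)=2^{N/2-1}\,\frac{s}{s+N}\,\frac{\Gamma\big(\frac{s+N-1}2\big)}{\Gamma\big(\frac{s+1}2\big)}.$$

**Definition 5.1** (One-term Predictor). *Let $y(p)$ be the largest solution of $y^{-N}D(k(y))\bar F(y)=mp$, and set $\tilde\zeta(p)=\sqrt{y(p)^2-q}$.*

**Theorem 5.1.** *If $Y$ belongs to a max-domain of attraction, then, with $y=\sqrt{q+x^2}$,*

$$m\,T_*(x)\sim y^{-N}D(k(y))\bar F(y),\qquad x\to\infty.\tag{5.1}$$

*Hence $\tilde\zeta(p)$ is well defined for small $p$, and $\tilde\zeta$ is calibrated and equivalent.*

The Fréchet case is a direct extension of the computation of Usseglio-Carleve (2018). Related transfers of Gumbel tails under beta scaling are given by Hashorva and Pakes (2008). The formula is the same in both domains, so the user need not know which one applies.

The power predictor has a strictly smaller range.

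**Theorem 5.2** (Range of the power predictor).

(i) *Let $\bar F\in RV_{-a}$. The power predictor is equivalent if and only if it is calibrated. This happens if and only if*

$$\gamma=1+N/a\qquad\text{and}\qquad x^{-N}\bar F(x)/T(x^\gamma)\to\ell m/D(a).$$

(ii) *Let $Y$ belong to the Gumbel domain, and let $s_+=\operatorname{ess\,sup}S$. The power predictor is equivalent if and only if $\gamma=1$ and $k(x)/\log x\to\infty$. It is calibrated if and only if $\gamma=1$, $s_+<\infty$ and $\ell=m^{-1}s_+^{-N}e^{-q/(2s_+^2)}$.*

Both theorems are proved in the Appendix.

## 6. Examples

Theorem 4.2 applies to each of the following fields.

### 6.1. Laplace example

Let $S^2$ be exponential with mean $2/b^2$. Then $\bar F(y)=e^{-by}/2$, $k(y)=1+by$ and

$$m_d(t)=b^2(b/\sqrt t)^{d/2-1}K_{d/2-1}(b\sqrt t),$$

where $K$ is the modified Bessel function. The equations of Definitions 4.1 and 5.1 are thus explicit. By (5.1), $T_*(x)/T(x)\sim(b/x)^{N/2}/m$. The power predictor with $\gamma=1$ is equivalent, but for it $(1-\hat\alpha)/(1-\alpha)$ tends to zero like $(\log(1/p))^{-N/2}$.

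### 6.2. Perturbed Pareto example

Let $\mathbb P(S>s)=s^{-a}e^{-\sqrt{\log s}}$ for $s\ge1$, with $a>1$. By Breiman's lemma and Karamata's theorem, recalled in the Appendix, $\bar F$ and $T$ are asymptotically proportional to this tail. The ratio in Theorem 5.2(i) then grows like $e^{(\sqrt\gamma-1)\sqrt{\log x}}$. No power predictor is equivalent, whereas $\tilde\zeta$ is calibrated.

## 7. Conclusion

Conditional expectiles of a consistent elliptical field can be predicted with a guaranteed relative error, under no condition other than a finite mean. The guarantee holds at all levels and does not deteriorate with the number of observations.

As in Maume-Deschamps et al. (2018), the law of the field is taken as known, so estimation error is not covered. Theorem 4.4 concerns prescribed evaluation points, and we leave open whether adaptive points can do better.

## 8. Appendix

### Proof of Lemma 4.1

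*Real estimates.* We have

$$2^{-5/2}\min(e^u,e^{-u/2})\le w(u)\le2^{-1}\min(e^u,e^{-u/2}).$$

For $c\ge0$, the function $(c+\min(u,-u/2))_+$ has integral $3c^2/2$ and a support of length $3c$. Since $3\theta_n^2/2=\pi^2n$ and $\theta_n>2.56$, it follows that

$$\theta_n+\log2\le L\le\theta_n+\tfrac52\log2,\qquad\theta_n\le3(L-\tfrac52\log2)\le|I|\le3(L-\log2).\tag{8.1}$$

On $[0,\log5]$ we have $w>1/6>2e^{-L}$. Moreover, $\omega'\ge1/4$ to the left of this interval and $\omega'\le-1/4$ to its right. This has two consequences.

(a) $\int_{\mathbb R\setminus I}w\le8e^{-L}$.

(b) If $u\in I$ and $\omega(u)\le\log2$, then $\tau(u)$ is within $2\omega(u)^2/\pi^2<1/8$ of $0$ or of $n$.

*Complex estimates.* The functions $w,\omega,\tau$ extend holomorphically to $|\operatorname{Im}z|<\pi$. For $u\in I$ and $0<y\le\pi/2$,

$$\frac{1+e^u}{\sqrt2}\le|1+e^{u+iy}|<1+e^u,\qquad0<\arg(1+e^{u+iy})<y.$$

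Hence $|w(u+iy)|\le2^{3/4}w(u)$, $\operatorname{Re}\omega(u+iy)>\omega(u)$ and $|\operatorname{Im}\omega(u+iy)|\le y$. Integrating vertically gives

$$\operatorname{Im}\tau(u+iy)>y\,\omega(u)/\pi^2\ge0,\qquad|\operatorname{Re}\tau(u+iy)-\tau(u)|\le1/8.\tag{8.2}$$

Consider the rectangle $I+i[-\pi/2,\pi/2]$. By (8.2) and reflection, the only zeros of $1+e^{2\pi i\tau}$ in it are the simple zeros $u_1,\dots,u_n$. Let $\mathcal C$ be the upper half of its boundary, oriented from $u_-$ to $u_+$. We claim that

$$|1+e^{-2\pi i\tau(z)}|\ge\tfrac12e^{\omega(u)},\qquad z=u+iy\in\mathcal C.\tag{8.3}$$

If $\omega(u)\le\log2$, then (b) and (8.2) give $\operatorname{Re}e^{-2\pi i\tau(z)}\ge0$, so the left side is at least $1$. Otherwise $y=\pi/2$, and (8.2) gives $|e^{-2\pi i\tau(z)}|\ge e^{\omega(u)}>2$. This proves (8.3).

*The error.* Let $g(z)=e^{-\lambda e^z}w(z)$. The residue of $g/(1+e^{2\pi i\tau})$ at $u_j$ is $-a_je^{-\lambda t_j}/(2\pi i)$. The residue theorem, the identity $\int_Ig=\int_{\mathcal C}g$ and conjugation symmetry give

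$$\int_Ig(u)\,du-\sum_{j=1}^na_je^{-\lambda t_j}=2\operatorname{Re}\int_{\mathcal C}\frac{g(z)}{1+e^{-2\pi i\tau(z)}}\,dz.$$

On $\mathcal C$ we have $|e^{-\lambda e^z}|\le1$, so by (8.3) the integrand has modulus at most $2^{7/4}e^{-L}$. Put $v=L-\log2\ge\theta_n$. Using (a) and (8.1),

$$\Big|\rho(\lambda)-\sum_{j=1}^na_je^{-\lambda t_j}\Big|\le\big(2^{7/4}(3v+\pi)+4\big)e^{-v}\le16\,ve^{-v}\le\frac{\varepsilon_n}2.$$

Adding $a_0=\varepsilon_n/2$ concludes the proof. □

### Proof of Theorem 4.4

We begin with the linear problem.

**Lemma 8.1.** *Let $r(\lambda)=\sum_{j=1}^n(b_j+c_j\lambda)e^{-z_j\lambda}$, with real coefficients and $z_j>0$. Then $\sup_{\lambda>0}|\rho-r|\ge e^{-\theta_n}/(7\theta_n)$.*

*Proof.* By partial fractions, there is a decaying exponential polynomial $\beta$ such that

$$B(t):=\prod_{j=1}^n\Big(\frac{t-z_j}{t+z_j}\Big)^2=\int_{[0,\infty)}e^{-\lambda t}\,\eta(d\lambda),\qquad\eta=\delta_0+\beta(\lambda)\,d\lambda.$$

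Hardy's inequality for the half-plane (Hille and Tamarkin, 1935) states that if $g(t)=\int_0^\infty e^{-\lambda t}b(\lambda)\,d\lambda$ belongs to the Hardy space $H^1$ of $\{\operatorname{Re}t>0\}$, then

$$\int_0^\infty|b(\lambda)|\,\frac{d\lambda}\lambda\le\frac12\int_{\mathbb R}|g(iy)|\,dy.$$

It applies to $g=-B'$, which is rational, has its poles in the left half-plane and is $O(t^{-2})$. Here $b(\lambda)=\lambda\beta(\lambda)$ and $|B'(iy)|\le\sum_j4z_j/(z_j^2+y^2)$. The total variation of $\eta$ therefore satisfies $\|\eta\|\le1+2\pi n$.

The zeros of $B$ are at least double, so $\int r\,d\eta=0$. Next, $0\le B\le1$ on $(0,\infty)$, and $\int_0^\infty\log\big|\frac{t-1}{t+1}\big|\frac{dt}t=-\pi^2/2$. Thus $\int_I\log B(e^u)\,du\ge-\pi^2n$, while $\int_I\log w=\pi^2n-L|I|$. Jensen's inequality gives

$$\int(\rho-r)\,d\eta=\int_{\mathbb R}B(e^u)w(u)\,du\ge|I|\exp\Big(\frac1{|I|}\int_I\log\big(B(e^u)w(u)\big)du\Big)\ge|I|e^{-L}.$$

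By (8.1), the right side is at least $2^{-5/2}\theta_ne^{-\theta_n}$. Divide by $1+2\pi n\le1.11\,\theta_n^2$, and use the continuity of $\rho-r$ at $0$. □

Now take a scheme of accuracy $\varepsilon$. Put $x_0=\sqrt2$ and $x=(1+\varepsilon)x_0$. Let $y_j$ be the points attached to $x$, and let $z_j=y_j^2/2-1$, which may be negative.

Every finitely supported probability on $(0,\infty)$ is the law $\mathbb P_*$ of some field. Encode it by the image $\nu$ of $s\varphi(x_0/s)\mathbb P_*(ds)$ under $s\mapsto\lambda=s^{-2}$. Then

$$x_0T_*(x_0)=\int\rho\,d\nu,\qquad H_*(x_0)=\|\nu\|.$$

The numbers $H_*(y_j)$, $f_*(y_j)$, $1$ and $1/m$ are the respective integrals against $\nu$ of

$$e^{-z_j\lambda},\qquad\lambda e^{-z_j\lambda},\qquad\sqrt{2\pi\lambda}\,e^\lambda,\qquad\sqrt{2\pi}\,\lambda^{(1-N)/2}e^{(1+q/2)\lambda}.$$

Let $V$ be the span of these functions.

Let $\nu\ne0$ now be a finitely supported signed measure which annihilates $V$. After a common rescaling, its positive and negative parts encode two probabilities $P^+$ and $P^-$. Consider the conditional laws $\kappa P^\pm+(1-\kappa)\delta_s$, with functions $T_*^\pm$. The scheme receives the same data at $x$ from both. For small $\kappa$ and $s$ we have $T_*^\pm(x)\le p_0$, so (4.5) gives

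$$T_*^+\big((1+\varepsilon)^2x_0\big)\le\hat T(x)\le T_*^-(x_0).$$

By (3.4) and $1-(1+\varepsilon)^{-2}\le2\varepsilon$, we obtain

$$\kappa\int\rho\,d\nu\le2\varepsilon\big(\kappa\|\nu\|+s\varphi(x_0/s)\big).$$

Letting $s\to0$, and repeating the argument for $-\nu$, shows that $|\int\rho\,d\nu|\le2\varepsilon\|\nu\|$.

By the Hahn–Banach theorem, this functional extends from the annihilator of $V$ to all finitely supported signed measures, with norm at most $2\varepsilon$. The extension is integration against a function $g$ with $|g|\le2\varepsilon$. As $V$ has finite dimension, $\rho-g\in V$.

The function $\rho-g$ is bounded, and distinct functions $\lambda^be^{c\lambda}$ have distinct orders of growth. Its unbounded terms must therefore vanish. So $\rho-g=c_0+r$, with $c_0$ constant and $r$ as in Lemma 8.1, possibly with some zero coefficients. Letting $\lambda\to\infty$ gives $|c_0|\le2\varepsilon$. Hence $\sup|\rho-r|\le4\varepsilon$, and Lemma 8.1 concludes the proof. □

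### Proof of Theorem 5.1

*Fréchet case.* We use the following standard results. The first three are in Chapter 1 of Bingham et al. (1987).

- **Monotone density theorem.** A monotone density whose tail is in $RV_{-b}$, $b>0$, is in $RV_{-b-1}$.
- **Tauberian theorem.** If the Laplace transform of a measure is in $RV_{-b}$, its distribution function is regularly varying at $0$ with index $b$.
- **Karamata's theorem.** If $\nu[s,\infty)\in RV_{-b}$, $b>0$ and $c<b$, then $\int_{[s,\infty)}t^c\,\nu(dt)\sim\frac b{b-c}s^c\nu[s,\infty)$. If $\bar F\in RV_{-b}$ is integrable at infinity, then $\bar F/T\to b-1$.
- **Breiman's lemma** (Breiman, 1965). If $\mathbb P(S\ge s)\in RV_{-b}$, then $\bar F(x)\sim\mathbb E[Z_+^b]\,\mathbb P(S\ge x)$.

The density $f$ decreases on $(0,\infty)$, so $f\in RV_{-a-1}$. Since $f(\sqrt{2t})=(2\pi)^{-1/2}\mathbb E[S^{-1}e^{-t/S^2}]$, the Tauberian theorem gives $\mathbb E[S^{-1}1_{\{S\ge s\}}]\in RV_{-a-1}$. Karamata's theorem then gives $\mathbb P(S\ge s)\in RV_{-a}$ and

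$$m\,\mathbb P_*(S\ge s)\sim\frac a{a+N}s^{-N}\,\mathbb P(S\ge s).$$

Apply Breiman's lemma under both laws, and use $T_*\sim\bar F_*/(a+N-1)$. As $\mathbb EZ_+^b=2^{b/2-1}\Gamma(\frac{b+1}2)/\sqrt\pi$, we get

$$m\,T_*(x)\sim\frac{a}{(a+N)(a+N-1)}\frac{\mathbb EZ_+^{a+N}}{\mathbb EZ_+^a}\,x^{-N}\bar F(x)=D(a)x^{-N}\bar F(x).$$

This is (5.1), because $k\to a$ and $y\sim x$.

*Gumbel case.* The mean excess function is $A(y)=y/(k(y)-1)$. In the Gumbel domain, $A(y)/y\to0$ and $\bar F(y+vA(y))/\bar F(y)\to e^{-v}$ locally uniformly in $v\in\mathbb R$ (Resnick, 1987, Section 1.1). Write $k=k(y)$. Then $k\to\infty$ and $H(y)\sim y\bar F(y)$.

Consider the probability $Q_y(ds)=s\varphi(y/s)\mathbb P(ds)/H(y)$ and the variable $W=y^2/(kS^2)$. For every real $v$,

$$\mathbb E_{Q_y}e^{-vW}=\frac{H\big(y\sqrt{1+2v/k}\big)}{H(y)}\longrightarrow e^{-v}.$$

So $W\to1$ in probability, and its positive moments stay bounded. Put $b=x^2/y^2$, $U=k\rho(bkW/2)$ and $U_0=k\rho(kW/2)$. By (3.3),

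$$m\,xT_*(x)=H(y)\,y^{-N}k^{N/2-1}\,\mathbb E_{Q_y}[W^{N/2}U].\tag{8.4}$$

By (3.2), $U$ and $U_0$ tend to $1$ in probability. Also $\mathbb E_{Q_y}U_0=kyT(y)/H(y)=1$, so

$$\mathbb E_{Q_y}|U_0-1|=2\,\mathbb E_{Q_y}(1-U_0)_+\to0.$$

The monotonicity of $\lambda\rho(\lambda)$ gives $U\le U_0/b$, and (3.2) gives $U_0\le1/W$. Thus $W^{N/2}U\le(U_0+W^{N/2})/b$, which is uniformly integrable along any sequence $y\to\infty$. The expectation in (8.4) therefore tends to $1$. Since $D(k)\sim k^{N/2-1}$, (5.1) follows.

*The predictor.* In both cases, the right side of (5.1) is positive, continuous and tends to $0$. Hence $y(p)$ exists for small $p$ and tends to infinity. Then (5.1) gives $T_*(\tilde\zeta(p))\sim p$. □

### Proof of Theorem 5.2

Setting $p=T_*(x)$, we see that the power predictor is equivalent if and only if, for every $c>1$ and all large $x$,

$$T(cx^\gamma)\le T_*(x)/\ell\le T(x^\gamma/c).\tag{8.5}$$

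(i) Here $T\in RV_{-a}$, so (8.5) amounts to $T_*(x)\sim\ell T(x^\gamma)$, which is calibration. By (5.1), this is the stated limit. Comparing indices forces $\gamma a=a+N$.

(ii) Here $k\to\infty$, and

$$\log\frac{T(x)}{T(x')}=\int_x^{x'}k(t)\,\frac{dt}t.\tag{8.6}$$

Thus $T(cx)/T(x)\to0$ for every $c>1$, and we may take $\ell=1$ in (8.5). We claim that, for every $c>1$ and all large $x$,

$$x^{-N}T(cx)\le T_*(x)\le x^{-N}T(x/c).\tag{8.7}$$

The lower bound follows from (5.1), which reads $mT_*(x)\sim x^{-N}k(y)^{N/2}T(y)$. For the upper bound, the definition of $\psi$ and the monotonicity of $\rho$ give $v^N\psi(v)\le C\psi(v/\sqrt c)$, with $C$ independent of $v$. Hence $mT_*(x)\le Cx^{-N}T(x/\sqrt c)$, and $T(x/\sqrt c)=o(T(x/c))$.

Suppose that (8.5) holds. If $\gamma<1$, then (8.7) gives $T(2x^\gamma)\le T(x/2)$, which is false for large $x$. If $\gamma>1$, it gives $T(2x)/T(x^\gamma/2)\le x^N$, which contradicts (8.6) and $k\to\infty$. So $\gamma=1$.

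By (3.3), $t\mapsto T(\sqrt t)$ is a mixture of functions $t^{-1/2}e^{-bt}$, and is therefore log-convex. This means that $k(x)/x^2$ is nonincreasing. Combining (8.5), (8.6) and (8.7), we obtain

$$N\log x\le\int_{x/c}^{cx}k(t)\,\frac{dt}t\le\frac{c^4-1}2\,k(x/c).$$

As $c>1$ is arbitrary, $k(x)/\log x\to\infty$.

Conversely, if $k(x)/\log x\to\infty$, then (8.6) gives $T(c^2x)\le x^{-N}T(cx)$ for large $x$. So (8.7) implies (8.5) with $\gamma=1$.

Finally, calibration implies equivalence, and thus requires $\gamma=1$. Since $\psi(x/s)/\psi(x/s')\to0$ for $s<s'$, the probability $\psi(x/s)\mathbb P(ds)/T(x)$ concentrates at $s_+$ as $x\to\infty$. The ratio $T_*(x)/T(x)$ is the mean, under this probability, of the bounded continuous function $m^{-1}s^{-N}e^{-q/(2s^2)}$. It converges to the value of this function at $s_+$, which is $0$ when $s_+=\infty$. □
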